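# Distributed Online Submodular Maximization at Any Team Size: A Multi-Scale Learning Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a distributed bandit algorithm for multi-agent submodular maximization whose convergence time does not depend on the number of agents. In the model of Xu and Tzoumas [1], $N$ agents with $K$ actions each decide simultaneously and receive feedback after $d$ steps of multi-hop communication. Their algorithm approaches the ratio $1/(1+\kappa)$, where $\kappa$ is the curvature, and can take order $N^2$ steps to do so. Ours reaches $1-\kappa/e-\epsilon$ on every fixed objective in $O((K+d)\epsilon^{-2}\log(K/\epsilon))$ steps, and $\Omega(K+d)$ steps are necessary. For arbitrary time-varying objectives, it earns the same fraction of what any plan would earn if each agent missed $\tilde O((K+d)/\epsilon)$ adversarially chosen steps of each assignment. This yields static and dynamic regret bounds governed by the size of the task rather than the size of the team. At the cost of a factor $\log N$ in time, most agents can also stay silent. For a fixed target-counting objective, the whole team then makes $O(1+\mathrm{OPT}/\epsilon)$ broadcasts per step on average.

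## I. Introduction

A team of sensors that tracks targets, maps a region, or monitors an area repeatedly faces the problem

$$\max_{a_{i,t}\in\mathcal V_i,\ i\in\mathcal N}\ f_t(\{a_{i,t}\}_{i\in\mathcal N}),\qquad t=1,2,\dots \tag{1}$$

Here $\mathcal N$ is a set of $N$ agents, $\mathcal V_i$ is the action set of agent $i$, and $f_t$ is non-decreasing and submodular. When $f_t$ is known, Sequential Greedy achieves the ratio $1/2$ [2] and continuous greedy achieves $1-1/e$ [3]. For curvature $\kappa$, the best ratio that polynomially many evaluations can guarantee under matroid constraints is $1-\kappa/e$ [4].

We study teams that learn about $f_t$ only after acting, and only through slow multi-hop links. The central concern in this setting is whether coordination remains fast as the team grows. Three lines of work bear on it.

*a) Online submodular coordination.* Bandit Sequential Greedy [5] passes information along a chain of agents. Coordination with one-hop neighbors [6] avoids the chain but loses value. Distributed Online Greedy (DOG) [1] lets all agents act at once and treats multi-hop information as delayed feedback. On strongly connected networks, its $1/(1+\kappa)$-regret over $T$ steps is $\tilde O(N\sqrt{(K+d)T})$. Later versions handle asynchrony [7] and predictions [8]. The ratio $1-1/e$ has been obtained with access to the marginal gains of unplayed actions [9], and with $O(T^{8/9})$ regret under weaker bandit feedback [10]. All of these regret bounds grow polynomially with $N$.

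*b) Parallel optimization and learning in games.* Offline algorithms reach $1-1/e-\epsilon$ in polylogarithmically many rounds [11], [12], but they query a fixed function on many unplayed sets per round. No-regret players approach half the optimum in valid utility games [13], [14]. The error there is a sum of individual regrets, so it grows with the number of players [15].

*c) Multi-scale online learning.* Scale-free bandit algorithms adapt to the largest reward of any action [16]. Bubeck et al. [17] make the regret against an action scale with that action's own range. Their ranges are known, their feedback is immediate, and their bandit regret against an arbitrary action has order $T^{2/3}$.

A factor $N$ in the regret is harmless when the optimum also grows linearly in $N$. Coordination, however, matters most when actions overlap, and then the optimum may be far smaller. This leads to the question: *Can a team of any size learn near-optimal actions as quickly as a single agent with the same feedback delay?*

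**Contributions.** We answer yes, with the Multi-Scale Distributed Online Greedy algorithm (MS-DOG). It uses DOG's feedback and needs no bound on the objective.

*a) Approximation performance.* MS-DOG achieves the ratio $1-\kappa/e-O(\epsilon)$ against every time-varying plan, after the plan's agents are each removed for a limited number of steps (Theorem 1). For drifting objectives, this gives a dynamic regret bound that contains no $N$. For arbitrary objectives, it replaces the $N$ in DOG's regret by a smaller task-dependent quantity (Corollary 1).

*b) Convergence time.* On a fixed objective, $\tilde O((K+d)/\epsilon^2)$ steps suffice for every $N$ (Theorem 2). The dependence on $K+d$ is optimal up to a logarithm (Theorem 3). DOG itself can need order $N^2$ steps (Proposition 3).

*c) Communication.* The number of broadcasts can be made proportional to the value earned (Proposition 2 and Theorem 2).

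The main idea is to cap the comparator's rewards. The usual analysis compares each agent with the full marginal gain of its optimal action. If many agents can cover one target, this counts the target many times. We show that it suffices to compete with gains capped at levels $\lambda_i$ that, for a fixed objective, sum to the optimum. The caps are unknown, so each agent competes with all caps at once and incurs regret proportional to the cap. The regrets then sum to a multiple of the optimum, however many agents there are.

## II. Distributed Online Submodular Maximization at Any Team Size

We use the following notation:

- The action sets $\mathcal V_i$ are disjoint, $1\le|\mathcal V_i|\le K$, and $\mathcal V=\bigcup_i\mathcal V_i$.
- A *profile* is a subset of $\mathcal V$ with at most one action of each agent. $\mathrm{OPT}_t$ is the largest value of $f_t$ on a profile.
- $f(a\mid\mathcal A)=f(\mathcal A\cup\{a\})-f(\mathcal A)$, $x^+=\max\{x,0\}$, and $\lambda(\mathcal J)=\sum_{a\in\mathcal J}\lambda_a$.

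**Communication network and neighborhood.** The network is any directed graph. Agent $i$ hears from a set $\mathcal N_i\subseteq\mathcal N\setminus\{i\}$, directly or through relays. The neighborhoods are *full* if $\mathcal N_i=\mathcal N\setminus\{i\}$ for all $i$.

**Communication delay.** Messages travel one hop per step, and all of $\mathcal N_i$ lies within $d$ hops of $i$. Every strongly connected network of diameter $d$ therefore admits full neighborhoods.

**Definition 1 (Submodularity and Curvature).** A function $f:2^{\mathcal V}\to\mathbb R$ is *normalized, non-decreasing, and submodular* if $f(\emptyset)=0$ and $f(a\mid\mathcal A)\ge f(a\mid\mathcal B)\ge0$ whenever $\mathcal A\subseteq\mathcal B$. It has *curvature at most $\kappa\in[0,1]$* if $f(a\mid\mathcal A)\ge(1-\kappa)f(a)$ whenever $a\notin\mathcal A$.

The value $\kappa=1$ is always valid. We write $\alpha=1-\kappa/e$.

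**Definition 2 (2nd-order Submodularity, as in [1]).** A function $f$ is *2nd-order submodular* if, for all $a$ and all disjoint $\mathcal A,\mathcal B,\mathcal C$,

$$f(a\mid\mathcal C)-f(a\mid\mathcal A\cup\mathcal C)\ge f(a\mid\mathcal B\cup\mathcal C)-f(a\mid\mathcal A\cup\mathcal B\cup\mathcal C).$$

**Problem 1 (Coordination under Delays).** Unknown functions $f_1,\dots,f_T$ are fixed in advance. They are normalized, non-decreasing, and submodular, with curvature at most a known $\kappa$. If the neighborhoods are not full, they are also 2nd-order submodular.

At step $t$, every agent $i$ selects $a_{i,t}\in\mathcal V_i$ and may broadcast it. At the end of step $t+d$, agent $i$ can evaluate $f_t$ on subsets of the set consisting of $a_{i,t}$ and the step-$t$ broadcasts of $\mathcal N_i$. The goal is to maximize $\mathbb E\sum_t f_t(\mathcal A_t)$, where $\mathcal A_t=\{a_{i,t}\}_{i\in\mathcal N}$.

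This is the feedback model of [1], with the added option of staying silent.

## III. Multi-Scale Distributed Online Greedy Algorithm (MS-DOG)

We first describe the learner that each agent runs, and then the rewards it receives.

### A. Capped Bandits with Delayed Feedback

**Problem 2 (Capped Bandit).** At step $t$, an environment generates integrable rewards $g_t(a)\ge0$ for at most $K$ actions. They may depend on the past, but not on the learner's step-$t$ random choices. The learner selects an action, decides whether to broadcast it, and sees its reward at the end of step $t+d$. Let $C$ be the expected total reward of its broadcast actions. The learner must make $C$ competitive with $\sum_t\min\{g_t(a),\lambda\}$ for every action $a$ and every cap $\lambda\ge0$.

The learner has an accuracy $\epsilon\in(0,1/2]$, a broadcast price $\theta\ge0$, and a minimum broadcast rate $\sigma\in(0,1]$. The *default setting* is $\theta=0$, $\sigma=1$. Put

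$$\gamma=\frac\epsilon K,\qquad \eta=\frac{\epsilon}{4(K+d)},\qquad \xi=\sigma\gamma^2,\qquad \pi=\xi^2 .$$

For each scale $k\in\mathbb Z$, define

$$c_k(g)=\min\{g,2^k\}\,\mathbf 1(\xi g\le2^k),\qquad w_k(u)=\pi\exp\big((\eta u/2^k-1)^+\big).$$

The state $y$ consists of one counter $y_{a,k}\ge0$ for each action and scale. It determines the masses

$$X_a(y)=\sum_k\big(w_k(y_{a,k})-\pi\big),\qquad X(y)=\sum_aX_a(y).$$

We write $y^s$ for the state after the feedback of steps $1,\dots,s$ has been processed, with $y^s=0$ for $s\le0$.

**Algorithm 1 (Learner).**

*At step $t$:*

1. Set $X_{t,a}=X_a(y^{t-d-1})$ for every action $a$.
2. *Try* action $a$ with probability $(\gamma+X_{t,a})/(1+\epsilon)$. With the remaining probability, play a fixed action silently and ignore its reward.
3. If $a$ is tried, broadcast it with probability $\beta_{t,a}=\min\{1,\ \sigma+2X_{t,a}/(\gamma+X_{t,a})\}$.

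*At the end of step $s+d$:*

4. For all $a$ and $k$, set
$$\rho_{s,a,k}=\min\Big\{1,\frac{w_k(y^{s-d-1}_{a,k})}{w_k(y^{s-1}_{a,k})}\Big\},\qquad \Delta_{s,a,k}=\mathbf 1(a\text{ tried at }s)\,\frac{\rho_{s,a,k}\,c_k(g_s(a))}{\gamma+X_{s,a}}.$$
5. Let $\mu_s$ be the least $\mu\ge\theta$ such that $X\big((y^{s-1}+\Delta_s-\mu)^+\big)\le1$, where $\mu$ is subtracted from every counter.
6. Set $y^s=(y^{s-1}+\Delta_s-\mu_s)^+$.

In each state, the counters are bounded and vanish for all sufficiently small $k$. Thus $X$ is a finite sum and $\mu_s$ exists. Since $X(y^s)\le1$, the probabilities in line 2 sum to at most one.

Lines 5–6 adapt the multi-scale projection of [17] to shifted exponential weights of the kind used in [18]. The factor $\rho$ follows the delay-adapted estimator of [19].

**Lemma 1 (Capped Regret).** *Let*

$$B=2d+\frac4\eta\Big(1+\ln\big(1+\tfrac1\pi\big)\Big)=O\Big(\frac{K+d}{\epsilon}\log\frac K{\epsilon\sigma}\Big). \tag{2}$$

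*For any fixed disjoint time intervals $I_q$, actions $o_q$, and caps $\lambda_q\ge0$,*

$$\sum_q\sum_{t\in I_q}\mathbb E\min\{g_t(o_q),\lambda_q\}\le(1+4\epsilon)\Big(C+\theta\sum_q|I_q|\Big)+B\sum_q\lambda_q. \tag{3}$$

*If $\theta>0$, the expected number of broadcasts is at most $\sigma T+2C/\theta$.*

The proof is in Appendix I.

### B. MS-DOG Algorithm

Every agent runs Algorithm 1 with independent randomness. Agent $i$ computes its step-$t$ reward as follows.

**Algorithm 2 (Reward of agent $i$).**

1. Draw $z\in[0,1]$ with density $e^z/(e-1)$.
2. Form $\mathcal R_{i,t}$ by keeping each step-$t$ broadcast of $\mathcal N_i$ independently with probability $z$.
3. For the tried action $a$, evaluate
$$g_t(a)=\Big(1-\frac1e\Big)f_t(a\mid\mathcal R_{i,t})+\frac{1-\kappa}{e}f_t(a). \tag{4}$$

For the analysis, (4) defines a reward for every $a\in\mathcal V_i$ at every step. These rewards do not depend on agent $i$'s own step-$t$ choices, so each agent faces Problem 2.

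The weighting in (4) is not new. It comes from non-oblivious local search [20] and its continuous form [21], [9]. The separate treatment of a modular part comes from [4].

## IV. Approximation Guarantees

We measure the cost of incomplete neighborhoods as in [1].

**Definition 3 (Centralization of Information).** Let

$$\mathsf{coin}_{t,i}=f_t(a_{i,t})-f_t\big(a_{i,t}\mid\{a_{j,t}\}_{j\notin\mathcal N_i\cup\{i\}}\big),\qquad\Gamma=\mathbb E\sum_{t,i}\mathsf{coin}_{t,i}.$$

Full neighborhoods give $\Gamma=0$.

The benchmark requires some care. Suppose that $N=T$ and that, at step $t$, only one random action of agent $t$ has value, namely one. The best fixed profile earns $T$, while every algorithm earns $T/K$ in expectation. A guarantee free of $N$ must therefore discount contributions that are too brief to learn.

**Definition 4 (Value under Absences).** An *assignment* $(a,I)$ asks the owner of action $a$ to play it throughout the time interval $I$. A *plan* $P$ is a set of assignments in which each agent's intervals are disjoint. Let $\mathcal O_t$ be the profile that $P$ prescribes at step $t$, and let $\|P\|=\sum_t|\mathcal O_t|$. Define

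$$\mathrm{Val}_B(P)=\min\ \sum_{t=1}^T\mathbb E f_t(\mathcal O_t\setminus\mathcal J_t).$$

The minimum is over random sets $\mathcal J_t\subseteq\mathcal O_t$ such that $\sum_{t\in I}\Pr[a\in\mathcal J_t]\le B$ for every $(a,I)\in P$.

In words, an adversary may remove each agent from each of its assignments for $B$ steps in expectation.

**Theorem 1 (Approximation Performance).** *With $B$ as in (2), MS-DOG satisfies, for every plan $P$,*

$$\mathbb E\sum_{t=1}^Tf_t(\mathcal A_t)\ \ge\ \frac{1-\kappa/e}{1+4\epsilon}\,\mathrm{Val}_B(P)-\Big(1-\frac1e\Big)\Gamma-\theta\|P\|. \tag{5}$$

In the default setting with full neighborhoods, the last two terms vanish. Neither the algorithm's parameters nor the bound then involves $N$ or the scale of the objective.

To express (5) as a regret bound, define for a profile $\mathcal O$

$$W(\mathcal O)=\min\big\{\lambda(\mathcal O):\ \lambda\ge0,\ \ f_t(\mathcal O)-f_t(\mathcal O\setminus\mathcal J)\le\lambda(\mathcal J)\ \text{ for all }t\text{ and }\mathcal J\subseteq\mathcal O\big\}.$$

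**Corollary 1 (Regret).** *Consider the default setting with full neighborhoods. Below, $\tilde O$ hides only logarithms of $T$.*

*(i) Piecewise-constant objectives. Suppose the horizon splits into unknown intervals, each of length at least $B/\epsilon$, on which $f_t$ is constant. Then*
$$\mathbb E\sum_tf_t(\mathcal A_t)\ge(\alpha-5\epsilon)\sum_t\mathrm{OPT}_t.$$

*(ii) Drifting objectives. Suppose $\mathrm{OPT}_t\le1$ and $\sum_{t<T}\max_{\mathcal A}|f_{t+1}(\mathcal A)-f_t(\mathcal A)|\le\nu$, with the maximum over profiles. For an $\epsilon$ determined by $K,d,T,\nu$,*
$$\alpha\sum_t\mathrm{OPT}_t-\mathbb E\sum_tf_t(\mathcal A_t)\le\tilde O\big((K+d)^{1/3}(\nu+1)^{1/3}T^{2/3}\big).$$

*(iii) Arbitrary objectives. For an $\epsilon$ determined by $K,d,T$, every profile $\mathcal O$ satisfies*
$$\alpha\sum_tf_t(\mathcal O)-\mathbb E\sum_tf_t(\mathcal A_t)\le\tilde O\big(W(\mathcal O)\sqrt{(K+d)T}\big).$$
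*Moreover, $W(\mathcal O)\le\bar f(\mathcal O)$ for every normalized submodular $\bar f$ whose marginal gains dominate those of all the $f_t$.*

Theorem 1 and Corollary 1 are proved in Appendix II. Two choices of $\bar f$ show the scope of part (iii):

- *Bounded marginal gains.* Under the normalization of [1], take $\bar f(\mathcal A)=|\mathcal A|$. Then $W\le N$, so we recover DOG's regret rate at the higher ratio.
- *Area monitoring.* Suppose each action covers a fixed subset of $m$ cells, whose weights vary adversarially in $[0,1]$. Taking $\bar f$ to count covered cells gives $W\le m$ for any number of sensors.

**Remark 1 (Valid Utility Games).** Capping also applies to selfish players. Suppose $f$ is fixed and the payoffs satisfy $u_i(\mathcal A)\ge f(a_i\mid\mathcal A\setminus\{a_i\})$ and $\sum_iu_i(\mathcal A)\le f(\mathcal A)$ [13]. Let each player run Algorithm 1 on its own payoff, in the default setting with $d=0$. No messages need to be sent.

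For an optimal $\mathcal O=\{o_1,\dots,o_N\}$, put $\lambda_i=f(o_i\mid\{o_j\}_{j<i})$. Then

$$\sum_i\min\{u_i(o_i,\mathcal A_{-i}),\lambda_i\}\ge\sum_if\big(o_i\mid\mathcal A\cup\{o_j\}_{j<i}\big)\ge f(\mathcal O)-f(\mathcal A).$$

Summing (3) over the players gives $(2+4\epsilon)\,\mathbb E\sum_tf(\mathcal A_t)\ge(T-B)f(\mathcal O)$. Average welfare thus reaches $1/2-O(\epsilon)$ of the optimum in $O(K\epsilon^{-2}\log(K/\epsilon))$ rounds, for any number of players.

## V. Runtime Analysis

We count function evaluations, broadcasts, and decision steps. We assume exact real arithmetic.

**Proposition 1 (Computational Complexity).** *At each step, an agent makes at most three function evaluations and solves at most one monotone scalar equation. If its positive rewards lie in $[g_-,g_+]$, it stores $O(K\log(Tg_+/(\xi g_-)))$ distinct counters per state.*

*Proof.* The evaluations are those in (4), and the equation is that of line 5. Counters with $2^k<\xi g_-$ remain zero. Every counter is at most $Tg_+/\gamma$. At scales $2^k\ge Tg_+$ we therefore always have $w_k=\pi$, $\rho=1$, and $c_k(g)=g$, so these counters coincide for each action. ∎

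**Proposition 2 (Communication Complexity).** *If $\theta>0$, the expected number of broadcasts by the whole team is at most*

$$\sigma NT+\frac2\theta\Big(\mathbb E\sum_tf_t(\mathcal A_t)+\Gamma\Big).$$

*Proof.* Let $C_i$ be the quantity $C$ for agent $i$. Inequality (12) in Appendix II gives $\sum_iC_i\le\mathbb E\sum_tf_t(\mathcal A_t)+\Gamma$. Now sum the last claim of Lemma 1 over the agents. ∎

Flooding sends each broadcast over each directed link at most once, so the same bound holds for the load on any link. Sparse broadcasting was achieved in [22] for selecting a few sensors from many, with regret polynomial in the number of sensors.

**Theorem 2 (Convergence Time).** *Let the objective be a fixed function with optimum $\mathrm{OPT}$, and let the neighborhoods be full.*

*(i) In the default setting, the expected average value is at least $(\alpha-5\epsilon)\mathrm{OPT}$ once*
$$T\ge B/\epsilon=O\big((K+d)\epsilon^{-2}\log(K/\epsilon)\big).$$

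*(ii) Suppose the objective is integer-valued, and take $\theta=\epsilon$ and $\sigma=1/N$. The expected average value is at least $(\alpha-6\epsilon)\mathrm{OPT}$ once*
$$T\ge B/\epsilon=O\big((K+d)\epsilon^{-2}\log(NK/\epsilon)\big).$$
*The team makes at most $(1+2\,\mathrm{OPT}/\epsilon)T$ broadcasts in expectation.*

*Proof.* Part (i) is Corollary 1(i). For part (ii), let $\mathcal O$ be an inclusion-minimal optimal profile. Removing any of its actions loses at least one, so submodularity gives $|\mathcal O|\le\mathrm{OPT}$. The plan that holds $\mathcal O$ throughout has $\theta\|P\|\le\epsilon T\,\mathrm{OPT}$. By (15) in Appendix II, it has $\mathrm{Val}_B(P)\ge(T-B)\mathrm{OPT}$. Apply Theorem 1 and Proposition 2. ∎

In particular, when $K,d,\epsilon$, and $\mathrm{OPT}$ are fixed, a team of $N$ agents converges after $O(\log N)$ expected broadcasts in total.

**Theorem 3 (Lower Bounds).** *The following hold for all randomized algorithms.*

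*(i) Let $\zeta\in(0,1]$, $K\ge2/\zeta$, and $d\ge1$. On a bidirectional path of $d+1$ agents, guaranteeing average ratio $\zeta$ on fixed coverage objectives requires $T\ge\zeta(K+d)/3$. This holds even if messages are unrestricted and actions may be evaluated as soon as they are received.*

*(ii) Let $\kappa=0$, $\theta=0$, and $K\ge2$, and let $\epsilon$ be sufficiently small. Satisfying (5) for all $T$ in Problem 1 requires $B=\Omega((K+d)/\epsilon)$.*

*(iii) Let $K=8$, and let $m\le N$ be divisible by $8$. Guaranteeing average ratio $1/2$ on fixed unit-weight coverage objectives with optimum $m$ requires at least $m/32$ expected broadcasts on some instance.*

**Proposition 3 (DOG Can Need Quadratically Many Steps).** *Let $N\ge K\ge100$, let the network be complete, and normalize DOG's rewards by the largest singleton value. There is a fixed weighted coverage objective on which DOG's expected average ratio is $O((\log K)/K)$ for every horizon $T\le N^2/(K\ln K)$.*

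Both results are proved in Appendix III.

**Remark 2 (Coordination Radius and Convergence Time).** In [1], the agents trade performance against speed by choosing how many hops to listen to. For a fixed objective, this choice can be avoided. Restart MS-DOG in the default setting with radii $d=K,2K,4K,\dots$, running each epoch for its own $\lceil B/\epsilon\rceil$ steps. For every $r$, an epoch of radius at least $r$ ends within $O((K+r)\epsilon^{-2}\log(K/\epsilon))$ steps, and Theorem 1 applies to that epoch. Up to a constant, this is the time bound for radius $r$ chosen in advance.

## VI. Conclusion

Simultaneous bandit coordination can approach the ratio $1-\kappa/e$ in a number of steps determined by the action count, the delay, and the accuracy. Adding agents increases this number only if it lengthens the communication paths. With an extra logarithmic factor in time, the number of broadcasts is also governed by the value of the task.

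**Future work.** Our guarantees are time averages in expectation, and it would be useful to have high-probability and per-step versions. We leave open the best dependence on $\epsilon$ for fixed objectives, and whether the factor $\log N$ in Theorem 2(ii) is necessary.

## References

[1] Z. Xu and V. Tzoumas, "Distributed online submodular maximization under communication delays: A simultaneous decision-making approach," arXiv:2603.27803, 2026.

[2] M. Fisher, G. Nemhauser, and L. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Math. Programming Study*, 1978.

[3] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, 2011.

[4] M. Sviridenko, J. Vondrák, and J. Ward, "Optimal approximation for submodular and supermodular optimization with bounded curvature," *Math. Oper. Res.*, 2017.

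[5] Z. Xu, X. Lin, and V. Tzoumas, "Bandit submodular maximization for multi-robot coordination in unpredictable and partially observable environments," *RSS*, 2023.

[6] Z. Xu and V. Tzoumas, "Self-configurable mesh-networks for scalable distributed submodular bandit optimization," arXiv:2602.19366, 2026.

[7] P. Sharma, Z. Xu, and V. Tzoumas, "Asynchronous distributed bandit submodular maximization under heterogeneous communication delays," arXiv:2604.06430, 2026.

[8] P. Sharma, A. Navsalkar, Z. Xu, and V. Tzoumas, "Optimistic distributed submodular coordination with applications to multi-target tracking with multiple robots," arXiv:2610.19417, 2026.

[9] Q. Zhang, Z. Wan, Y. Yang, L. Shen, and D. Tao, "Near-optimal online learning for multi-agent submodular coordination: Tight approximation and communication efficiency," arXiv:2502.05028, 2025.

[10] B. Du, C. Liu, D. Zhu, L. Ye, and D. Sun, "Distributed online bandit submodular maximization with bounded sampling violations," arXiv:2607.00680, 2026.

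[11] A. Ene, H. Nguyen, and A. Vladu, "Submodular maximization with matroid and packing constraints in parallel," *STOC*, 2019.

[12] E. Balkanski, A. Rubinstein, and Y. Singer, "An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model," *STOC*, 2019.

[13] A. Vetta, "Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions," *FOCS*, 2002.

[14] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *J. ACM*, 2015.

[15] D. Foster, Z. Li, T. Lykouris, K. Sridharan, and É. Tardos, "Learning in games: Robustness of fast convergence," *NeurIPS*, 2016.

[16] S. Putta and S. Agrawal, "Scale-free adversarial multi armed bandits," arXiv:2106.04700, 2021.

[17] S. Bubeck, N. Devanur, Z. Huang, and R. Niazadeh, "Multi-scale online learning and its applications to online auctions," arXiv:1705.09700, 2017.

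[18] N. Buchbinder, S. Chen, J. Naor, and O. Shamir, "Unified algorithms for online learning and competitive analysis," *COLT*, 2012.

[19] T. Jin, T. Lancewicki, H. Luo, Y. Mansour, and A. Rosenberg, "Near-optimal regret for adversarial MDP with delayed bandit feedback," *NeurIPS*, 2022.

[20] Y. Filmus and J. Ward, "Monotone submodular maximization over a matroid via non-oblivious local search," *SIAM J. Comput.*, 2014.

[21] Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang, "Stochastic continuous submodular maximization: Boosting via non-oblivious function," *ICML*, 2022.

[22] D. Golovin, M. Faulkner, and A. Krause, "Online distributed sensor selection," *IPSN*, 2010.

[23] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[24] N. Cesa-Bianchi, C. Gentile, and Y. Mansour, "Delay and cooperation in nonstochastic bandits," *JMLR*, 2019.

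## Appendix I: Proof of Lemma 1

For the analysis, we carry out the updates for all $s\le T$, including those that fall after the horizon. We use the potential

$$\Phi(y)=\sum_{a,k}\int_0^{y_{a,k}}\big(w_k(u)-\pi\big)\,du\ \ge0,\qquad\Phi(0)=0.$$

**Step 1: Two estimates.** For every $g\ge0$,

$$\sum_k\frac{c_k(g)}{2^k}\le3+\log_2\frac1\xi\le\frac2\xi. \tag{6}$$

Indeed, the scales $2^k\ge g$ contribute at most $2$, and at most $1+\log_2(1/\xi)$ scales satisfy $\xi g\le2^k<g$. The last inequality holds because $\xi\le1/4$.

Next, $\ln w_k$ is non-decreasing and $(\eta/2^k)$-Lipschitz, and counters increase only through $\Delta$. Hence

$$1-\rho_{s,a,k}\le\ln\frac1{\rho_{s,a,k}}\le\frac\eta{2^k}\sum_{s'=s-d}^{s-1}\Delta_{s',a,k}, \tag{7}$$

where $\Delta_{s'}=0$ for $s'\le0$.

**Step 2: Rewards pay for increases of the potential.** Suppose $a$ is tried at step $s$. Abbreviate $g=g_s(a)$, $x=X_{s,a}$, and $D=\gamma+x$. Drop the indices $s,a$ from $\rho$ and $\Delta$, and put

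$$u_k=\frac{\eta\Delta_k}{2^k},\qquad w_k^{\rm old}=w_k(y_{a,k}^{s-d-1}),\qquad w_k^{\rm now}=w_k(y_{a,k}^{s-1}).$$

We have $u_k\le\eta/D\le1/4$, so $e^{u_k}\le1+2u_k$. By (6) and (7),

$$\sum_ku_k\le\frac{2\eta}{\gamma\xi},\qquad\sum_k(1-\rho_k)\le\frac{2d\eta}{\gamma\xi}.$$

Using $\Delta_k\le\rho_kg/D$ and $\rho_kw_k^{\rm now}\le w_k^{\rm old}$, we obtain

$$\begin{aligned}
\Phi(y^{s-1}+\Delta_s)-\Phi(y^{s-1})
&\le\sum_k\Delta_k\big(w_k^{\rm now}e^{u_k}-\pi\big)\\
&\le\frac gD\sum_k\big(w_k^{\rm old}e^{u_k}-\pi\rho_k\big)\\
&=\frac gD\sum_k\Big[(w_k^{\rm old}-\pi)e^{u_k}+\pi(e^{u_k}-1)+\pi(1-\rho_k)\Big]\\
&\le\frac gD\Big[x+\frac{2\eta x}D+\frac{2\pi(d+2)\eta}{\gamma\xi}\Big].
\end{aligned}$$

Since $(d+2)\eta\le1/4$, the last term in the bracket is at most $\sigma\gamma/2$. Since $\eta\le\gamma/4$, the middle term is at most $\min\{\gamma,x\}/2$. The bracket is therefore at most $\min\{D,\ 2x+\sigma D\}$, which gives

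$$\Phi(y^{s-1}+\Delta_s)-\Phi(y^{s-1})\le\beta_{s,a}\,g_s(a). \tag{8}$$

If no action is tried, the increase is zero.

**Step 3: The subtraction.** As $\mu$ grows from $0$ to $\mu_s$, the potential of $(y^{s-1}+\Delta_s-\mu)^+$ falls at a rate equal to that state's total mass. This mass is at least $X(y^s)$. If $\mu_s>\theta$, then $X(y^s)=1$ by continuity. The total decrease is thus at least

$$\mu_sX(y^s)=(\mu_s-\theta)+\theta X(y^s).$$

The right sides of (8), summed over the steps with a tried action, have expectation $C$. Telescoping $\Phi$ gives

$$\mathbb E\sum_s(\mu_s-\theta)+\theta\,\mathbb E\sum_sX(y^s)\le C, \tag{9}$$

where every summand is non-negative. The conditional probability of a broadcast at step $t$ is at most $\sigma+2X(y^{t-d-1})$. Together with (9), this proves the bound on broadcasts.

**Step 4: One interval.** Fix an interval $I$, an action $a$, and a cap $\lambda>0$. Choose $k$ with $\lambda\le2^k<2\lambda$, and put $\Lambda=1+\ln(1+1/\pi)$.

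Because $X(y^s)\le1$, we always have $y^s_{a,k}\le2^k\Lambda/\eta$. Summing $y^s_{a,k}\ge y^{s-1}_{a,k}+\Delta_{s,a,k}-\mu_s$ over $I$ gives

$$\sum_{s\in I}\Delta_{s,a,k}\le\sum_{s\in I}\mu_s+\frac{2^k\Lambda}\eta .$$

Both $\rho_{s,a,k}$ and $X_{s,a}$ are determined by the steps before $s$. Conditioning on those steps and on $g_s$ yields

$$\mathbb E\big[\rho_{s,a,k}\,c_k(g_s(a))\big]=(1+\epsilon)\,\mathbb E\Delta_{s,a,k}.$$

On the first $d$ steps of $I$, bound $c_k$ by $2^k$. On each later step, (7) gives

$$(1-\rho_{s,a,k})\,c_k(g_s(a))\le\eta\sum_{s'=s-d}^{s-1}\Delta_{s',a,k},$$

and all these $s'$ lie in $I$. Since $1+\epsilon+\eta d\le1+2\epsilon\le2$, it follows that

$$\begin{aligned}
\mathbb E\sum_{s\in I}c_k(g_s(a))&\le d2^k+(1+\epsilon+\eta d)\,\mathbb E\sum_{s\in I}\Delta_{s,a,k}\\
&\le(1+2\epsilon)\,\mathbb E\sum_{s\in I}\mu_s+B\lambda .
\end{aligned} \tag{10}$$

**Step 5: All intervals.** Intervals with cap zero can be omitted. For the others, $\min\{g,\lambda\}\le c_k(g)+\xi g$. At each step, every action is tried and broadcast with conditional probability at least $\sigma\gamma/(1+\epsilon)$. As the intervals are disjoint,

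$$\xi\,\mathbb E\sum_q\sum_{s\in I_q}g_s(o_q)\le\gamma(1+\epsilon)C\le2\epsilon C.$$

By (9), we also have $\mathbb E\sum_q\sum_{s\in I_q}\mu_s\le C+\theta\sum_q|I_q|$. Summing (10) over the intervals proves (3). ∎

## Appendix II: Proofs of Theorem 1 and Corollary 1

### A. Proof of Theorem 1

**Step 1: The dual of the benchmark.** Definition 4 is a feasible, bounded linear program in the laws of the sets $\mathcal J_t$. Attach a multiplier $\lambda_q\ge0$ to the constraint of each assignment $q$. For $o\in\mathcal O_t$, let $\lambda^t_o$ be the multiplier of the assignment that prescribes $o$ at step $t$. Strong duality gives multipliers such that

$$\mathrm{Val}_B(P)=\sum_tv_t-B\sum_q\lambda_q,\qquad v_t=\min_{\mathcal J\subseteq\mathcal O_t}\big[f_t(\mathcal O_t\setminus\mathcal J)+\lambda^t(\mathcal J)\big]. \tag{11}$$

These multipliers are deterministic.

**Step 2: The agents' own rewards.** Fix $t$. Put

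$$\ell(\mathcal A)=(1-\kappa)\sum_{a\in\mathcal A}f_t(a),\qquad h=f_t-\ell.$$

Then $h$ is normalized, non-decreasing, and submodular, and $\ell\ge(1-\kappa)f_t$. For $a\in\mathcal V_i$, equation (4) reads

$$g_t(a)=(1-1/e)\,h(a\mid\mathcal R_{i,t})+\ell(a).$$

Condition on $\mathcal A_t$ and on the set $\mathcal S\subseteq\mathcal A_t$ of broadcast actions. Draw one $z$ as in Algorithm 2, and let $\mathcal R$ keep each element of $\mathcal S$ independently with probability $z$. The part $\mathcal R_i$ of $\mathcal R$ owned by $\mathcal N_i$ has the same law as $\mathcal R_{i,t}$. Each reward term below involves a single agent, so inside expectations we may replace $\mathcal R_{i,t}$ by $\mathcal R_i$.

Let $H(z)=\mathbb E[h(\mathcal R)\mid z]$. By multilinearity,

$$H'(z)=\sum_{a\in\mathcal S}\mathbb E\big[h(a\mid\mathcal R\setminus\{a\})\ \big|\ z\big].$$

Therefore,

$$\Big(1-\frac1e\Big)\mathbb E\Big[h(\mathcal R)+\sum_{a\in\mathcal S}h(a\mid\mathcal R\setminus\{a\})\Big]=\int_0^1e^{z-1}\big(H(z)+H'(z)\big)\,dz=h(\mathcal S).$$

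For $a=a_{i,t}\in\mathcal S$, put $\mathcal Q=\mathcal R\setminus(\mathcal R_i\cup\{a\})$. This set consists of actions of non-neighbors. By Definition 2 and submodularity,

$$\begin{aligned}
h(a\mid\mathcal R_i)-h(a\mid\mathcal R\setminus\{a\})&=f_t(a\mid\mathcal R_i)-f_t(a\mid\mathcal R_i\cup\mathcal Q)\\
&\le f_t(a)-f_t(a\mid\mathcal Q)\le\mathsf{coin}_{t,i}.
\end{aligned}$$

With full neighborhoods, $\mathcal Q$ is empty and Definition 2 is not needed.

Now remove the conditioning and put $Z_t=(1-1/e)\,\mathbb Eh(\mathcal R)\ge0$. Since $h(\mathcal S)+\ell(\mathcal S)=f_t(\mathcal S)\le f_t(\mathcal A_t)$,

$$Z_t+\mathbb E\sum_{a\in\mathcal S}g_t(a)\le\mathbb Ef_t(\mathcal A_t)+\Big(1-\frac1e\Big)\mathbb E\sum_i\mathsf{coin}_{t,i}. \tag{12}$$

**Step 3: The plan's capped rewards.** In the same coupling, let

$$\mathcal J=\{o\in\mathcal O_t:g_t(o)>\alpha\lambda^t_o\},\qquad\mathcal U=\mathcal O_t\setminus\mathcal J.$$

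Since every $\mathcal R_i$ is contained in $\mathcal R$, submodularity and monotonicity give

$$\begin{aligned}
\sum_{o\in\mathcal O_t}\min\{g_t(o),\alpha\lambda_o^t\}
&\ge\alpha\lambda^t(\mathcal J)+(1-1/e)\sum_{o\in\mathcal U}h(o\mid\mathcal R)+\ell(\mathcal U)\\
&\ge\alpha\lambda^t(\mathcal J)+(1-1/e)\big(h(\mathcal U)-h(\mathcal R)\big)+\ell(\mathcal U)\\
&\ge\alpha\big(\lambda^t(\mathcal J)+f_t(\mathcal U)\big)-(1-1/e)\,h(\mathcal R).
\end{aligned}$$

The last line uses $(1-1/e)h+\ell=(1-1/e)f_t+\ell/e\ge\alpha f_t$. By the definition of $v_t$,

$$\alpha v_t\le Z_t+\sum_{o\in\mathcal O_t}\mathbb E\min\{g_t(o),\alpha\lambda_o^t\}. \tag{13}$$

**Step 4: Summation.** Apply Lemma 1 to each agent, using its assignments in $P$ and the caps $\alpha\lambda_q$. With (11) and (13), this gives

$$\alpha\,\mathrm{Val}_B(P)\le\sum_tZ_t+(1+4\epsilon)\Big(\sum_iC_i+\theta\|P\|\Big). \tag{14}$$

Summing (12) over $t$ gives

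$$\sum_tZ_t+\sum_iC_i\le\mathbb E\sum_tf_t(\mathcal A_t)+(1-1/e)\Gamma.$$

Since $Z_t\ge0$, inequality (5) follows from (14). ∎

### B. Proof of Corollary 1

Let $f$ be normalized, non-decreasing, and submodular. Order a profile $\mathcal O$ as $o_1,o_2,\dots$ and put $\lambda_{o_j}=f(o_j\mid\{o_1,\dots,o_{j-1}\})$. Then $\lambda(\mathcal O)=f(\mathcal O)$, and $f(\mathcal U)\ge\lambda(\mathcal U)$ for all $\mathcal U\subseteq\mathcal O$. If each action is absent for at most $B$ steps of an interval $I$ in expectation, it follows that

$$\sum_{t\in I}\mathbb Ef(\mathcal O\setminus\mathcal J_t)\ge(|I|-B)f(\mathcal O). \tag{15}$$

*(i)* Let the plan hold an optimal profile on each interval. By (15), its value under absences is at least $(1-\epsilon)\sum_t\mathrm{OPT}_t$. Apply Theorem 1 and the inequality $\alpha(1-\epsilon)/(1+4\epsilon)\ge\alpha-5\epsilon$.

*(ii)* Split the horizon into blocks of length $\tau=\lceil B/\epsilon\rceil$, the last possibly shorter. On each block $I$, hold an optimum of its first function. If $\nu_I$ is the variation within $I$, then every function of the block differs from the first by at most $\nu_I$ on profiles. By (15), the block contributes at least $\sum_{t\in I}\mathrm{OPT}_t-B-2\tau\nu_I$.

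There are at most $\epsilon T/B+1$ blocks. Theorem 1 therefore bounds the regret by

$$5\epsilon T+B+2\tau\nu\le5\epsilon T+4(\nu+1)B/\epsilon.$$

Take $\epsilon=((K+d)(\nu+1)/T)^{1/3}$. If this exceeds $1/2$, the trivial regret bound $T$ suffices.

*(iii)* The plan that holds $\mathcal O$ throughout has $\mathrm{Val}_B(P)\ge\sum_tf_t(\mathcal O)-BW(\mathcal O)$. Taking $\mathcal J=\mathcal O$ in the definition of $W$ shows that $f_t(\mathcal O)\le W(\mathcal O)$. The regret is thus at most $(4\epsilon T+B)W(\mathcal O)$. Take $\epsilon=\sqrt{(K+d)/T}$. If this exceeds $1/2$, the trivial bound $TW(\mathcal O)$ suffices.

For the last claim, construct $\lambda$ as above from $\bar f$. Then

$$f_t(\mathcal O)-f_t(\mathcal O\setminus\mathcal J)\le\bar f(\mathcal O)-\bar f(\mathcal O\setminus\mathcal J)\le\lambda(\mathcal J),$$

and $\lambda(\mathcal O)=\bar f(\mathcal O)$. ∎

## Appendix III: Proofs of Theorem 3 and Proposition 3

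### A. Proof of Theorem 3

We use the following random *group* of agents. Each member has one independent, uniformly random *good* action, which covers a private target. Its other $K-1$ actions all cover one target shared by the group. Targets have unit weight, and agents outside all groups cover nothing. An evaluation that contains at most one action from a group reveals nothing about that group's good actions.

*(i)* First, let a single uniformly random action of one agent have value one, and let all other actions be worthless. All feedback is zero until that action is played. It is therefore played by step $t$ with probability at most $t/K$. Hence $T\ge\zeta K$.

Second, form a group from the agents at positions $0,T,2T,\dots$ of the path. Its size is $m=\lfloor d/T\rfloor+1>d/T$, and the optimum is $m$. Nothing that depends on one member's action can reach another member before its last decision. Each member thus plays its good action with probability $1/K$ at each step, and the expected value is at most $1+m/K$. It follows that $\zeta\le T/d+1/K$, so $T\ge\zeta d/2$. Together, the two bounds give $3T\ge\zeta(K+d)$.

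*(ii)* We use the following known result [23], [24]. There is a universal $c>0$ such that, for $K\ge2$ and $T\ge K+d$, every $K$-armed bandit algorithm with delay $d$ has expected regret at least $c\sqrt{(K+d)T}$ on some fixed sequence of rewards in $[0,1]$.

Give these rewards to one agent as a modular objective, and make all other actions worthless. Absences cost the best fixed action at most $B$. Hence (5) implies

$$c\sqrt{(K+d)T}\le4\epsilon T+B.$$

Taking $T=\lceil c^2(K+d)/(64\epsilon^2)\rceil$ gives $B=\Omega((K+d)/\epsilon)$.

*(iii)* Use $m/8$ independent groups of eight agents, with disjoint targets. Until an action of a given group is broadcast, the execution is independent of that group's good actions. At any step, the group's expected value is therefore at most $2+8p$, where $p$ is the probability that it ever broadcasts. If $M$ is the expected total number of broadcasts, summing over the groups gives $m/2\le m/4+8M$. ∎

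### B. Proof of Proposition 3

Give each agent one good action, let $\mathcal G$ be the set of good actions, and put

$$f(\mathcal A)=\mathbf 1(\mathcal A\ne\emptyset)+\frac KN|\mathcal A\cap\mathcal G|.$$

The optimum is $K+1$. Whatever the others play, an agent's normalized marginal reward is a constant $\delta\le K/N$ for its good action $*$, and zero for its other actions.

On the complete network, DOG has delay one and learning rate $\eta_0=\sqrt{\ln K/((K+1)T)}\le1/4$. Fix an agent, and let $p$ and $q$ be its action distributions at steps $t$ and $t-1$. Both are determined by steps $1,\dots,t-2$. Conditionally on those steps, its action $b$ at step $t-1$ has law $q$.

Writing $r_b$ for the reward, DOG's update removes the mass

$$m_b=p_b\big(1-e^{-\eta_0(1-r_b)/q_b}\big)\le\eta_0\,p_b/q_b$$

from action $b$ and renormalizes, giving a distribution $p'$. If $p\le2q$, then $m_b\le2\eta_0\le1/2$, and so $p'\le2p$. The first two distributions are uniform, so these bounds hold at all steps by induction. Consequently,

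$$p'_*\le p_*(1+m_b+2m_b^2)-m_b\mathbf 1(b=*).$$

We have $\mathbb Em_b\le\eta_0$ and $\mathbb Em_b^2\le2\eta_0^2$. The inequality $1-e^{-x}\ge x-x^2/2$ gives $q_*m_*\ge\eta_0(1-\delta)p_*-\eta_0^2$. Therefore,

$$\mathbb Ep'_*\le(1+\eta_0\delta)p_*+5\eta_0^2.$$

If $T\le N^2/(K\ln K)$, then $\eta_0\delta T\le1$. Iterating, the agent plays its good action at any step with probability at most

$$e\,(1/K+5\eta_0^2T)\le e\,(1+5\ln K)/K.$$

Thus $\mathbb Ef(\mathcal A_t)\le1+e(1+5\ln K)$ at every step, while the optimum is $K+1$. ∎
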